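# Order-optimal sampling for input-constrained MPC with prescribed performance: half a step of look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampled-data output tracking for square nonlinear systems of arbitrary relative degree $r$ with a known model, Lipschitz dynamics, invertible gain and stable internal dynamics. The input is confined to a compact convex set that is fixed in advance. We propose a model predictive control (MPC) scheme that is initially and recursively feasible for every continuous stage cost and every horizon, and that respects prescribed error bounds at all times. It requires a nominal output with an input reserve $\varepsilon$ and a sufficiently small sampling period $\tau$.

We then show that its accuracy has the best possible order. Let $r\ge2$, and let each input value be chosen with knowledge of the reference up to $p\tau$ beyond its hold interval. Consider a fixed short time interval and all references generated by measurable inputs with reserve $\varepsilon$. For every system in the class, small $\varepsilon$ and $\tau\le c\varepsilon^2$, the least worst-case error has order
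$$\tau^r\varepsilon^{1-r}\big(\sqrt\varepsilon+(\tfrac12-p)_+^2\big)^r .$$
Half a sampling period of look-ahead is thus necessary and sufficient for the best order. In the same regime, optimizing the sampling instants removes the dependence on $\varepsilon$ for polytopic input sets. It does not improve the order for a Euclidean bound on two or more inputs.

## I. Introduction

Funnel control keeps a tracking error within prescribed time-varying bounds by high-gain feedback [1]. Funnel MPC pursues this objective with a model and repeated optimization [2]. It is initially and recursively feasible without terminal conditions, for relative degree one [3] and, with auxiliary error variables, for arbitrary relative degree [4].

A digital controller holds its input constant between sampling instants. Guarantees under this restriction were obtained for feedback in [5], and for MPC with relative degree one by Dennstädt, Lanza and Worthmann [6]. See also the thesis [7, Ch. 5] and the event-triggered controller [8]. In [5]–[7], the analysis produces a sufficient input bound and a sufficient sampling rate. The simulation in [6] succeeds with a sampling period about forty times the certified one. Its authors ask how to reduce this conservatism, and how to respect an input bound given beforehand without losing the guarantee between samples. They also name higher relative degree as a goal. Fixed input limits are studied in [9], but for continuously updated inputs.

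Behind these questions lie two others. How fast must one sample with a given actuator? And how much does prediction help?

We answer both up to constant factors, for fast sampling and in the worst case over references. For $r\ge2$, sampling period $\tau$ and input reserve $\varepsilon$ with $\tau\le c\varepsilon^2$, the best achievable error has the following order as $\varepsilon\to0$.

| Sampling instants | Look-ahead beyond the hold interval | Error |
|---|---|---|
| uniform | $p\tau$ with fixed $0\le p<1/2$ | $\tau^r\varepsilon^{1-r}$ |
| uniform | at least $\tau/2$, or unlimited | $\tau^r\varepsilon^{1-r/2}$ |
| optimized; Euclidean ball, at least two inputs | unlimited | $\tau^r\varepsilon^{1-r/2}$ |
| optimized; polytope | unlimited | $\tau^r$ |

The lower bounds hold for each system in the class. The first two rows are attained by an MPC scheme whose optimal control problem (OCP) has, besides the input constraint, one norm constraint per sampling instant.

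Several ingredients have predecessors. For a scalar integrator chain and a completely known reference, the problem is spline approximation with a bound on the highest derivative. This belongs to the theory of relative widths [10]–[13]. The exponent $1-r/2$ occurs in Babenko's work there, and we claim no novelty for it in that special case. Higher-order approximation of reachable sets by piecewise constant controls was studied by Veliov [14]. Compensating the half-sample delay of a hold is familiar in feedforward design [15]. Our averaging rule reduces to Schoenberg's quadratic spline operator [16] for the double integrator with $p=1/2$, and the variable $z$ below is an auxiliary error from [4]. To our knowledge, the dependence on the look-ahead, the matching bounds for nonlinear multivariable systems, and the MPC scheme attaining them are new.

Section II fixes the setting. Section III contains the algorithm and the main results, Section IV gives examples, and Section V concludes. The proofs are in the appendix.

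**Nomenclature.** $\|\cdot\|$ is the Euclidean norm on $\mathbb R^m$ or the induced matrix norm. On $\mathbb R^{rm}$ it is the maximum of the norms of the $r$ blocks. $\mathcal B_\varepsilon$ is the closed ball of radius $\varepsilon$ in $\mathbb R^m$, and $\|\cdot\|_\infty$ is the essential supremum norm. We write $\chi(y)=(y,\dot y,\dots,y^{(r-1)})$ and $a_+=\max\{a,0\}$. Pointwise statements about $L^\infty$ functions hold almost everywhere.

## II. System class and control objective

### A. System class

Consider
$$
y^{(r)}(t)=F(\chi(y))(t)+G(\chi(y))(t)\,u(t),\qquad \chi(y)(0)=x^0, \tag{1}
$$
with $u(t),y(t)\in\mathbb R^m$. Let $\mathcal X$ be the set of continuous $x:[0,\infty)\to\mathbb R^{rm}$ with $x(0)=x^0$. The operator $F$ maps $\mathcal X$ to $L^\infty_{\rm loc}([0,\infty),\mathbb R^m)$, and $G$ maps $\mathcal X$ to $\mathcal C([0,\infty),\mathrm{GL}_m(\mathbb R))$. Any initial history or initial internal state is part of $F$ and $G$.

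**Definition 1.** System (1) belongs to $\mathcal N^{m,r}$ if $F$ and $G$ are causal and, for every $R>0$, there is $L>0$ such that the following hold for all $x,\tilde x\in\mathcal X$ bounded by $R$.

- *Boundedness:* $F(x)$, $G(x)$ and $G(x)^{-1}$ are bounded by $L$.
- *Lipschitz property:* if $x=\tilde x$ on $[0,t]$, then for $s\in[t,t+R]$
$$\|F(x)(s)-F(\tilde x)(s)\|+\|G(x)(s)-G(\tilde x)(s)\|\le L\max_{[t,s]}\|x-\tilde x\|.$$
- *Regular gain:* if $x$ is $R$-Lipschitz in time, then $G(x)$ is $L$-Lipschitz in time.

By the usual contraction argument, each bounded measurable input has a unique maximal Carathéodory solution, called its *response*. It can be continued as long as $\chi(y)$ stays bounded.

**Remark 1.** The class contains the normal forms
$$y^{(r)}=f(\chi(y),x_I)+g(\chi(y),x_I)u,\qquad \dot x_I=f_I(\chi(y),x_I),$$
with locally Lipschitz data, invertible $g$, and bounded-input bounded-state internal dynamics. Compared with [6], the relative degree is arbitrary and the gain need not be positive definite. On the other hand, our regularity assumptions are stronger and exclude, for instance, discontinuous relays.

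### B. Control objective

We are given a reference $y_{\rm ref}$, a funnel boundary $\psi>0$, and a compact convex set $U\subset\mathbb R^m$ with nonempty interior. The objective is
$$u(t)\in U,\qquad \|y(t)-y_{\rm ref}(t)\|\le\psi(t)\qquad\text{for all }t\ge0. \tag{2}$$
Put $u_{\max}=\max_{v\in U}\|v\|$ and $U_\varepsilon=\{v: v+\mathcal B_\varepsilon\subset U\}$. The set $U_\varepsilon$ is compact and convex. The next definition says that (2) can be met without sampling and with room to spare.

**Definition 2.** Let $\rho>0$ and $\varepsilon\in(0,1]$. A function $\bar y\in W^{r,\infty}([0,\infty),\mathbb R^m)$ with $\chi(\bar y)(0)=x^0$ is a *nominal output with margins* $(\rho,\varepsilon)$ if $\|\bar y-y_{\rm ref}\|+\rho\le\psi$ and
$$w(x)(t):=G(x)(t)^{-1}\big(\bar y^{(r)}(t)-F(x)(t)\big)\in U_\varepsilon \tag{3}$$
for $t\ge0$ and all $x\in\mathcal X$ with $\|x-\chi(\bar y)\|_\infty\le\varepsilon$.

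**Remark 2.** Suppose that $\bar y$ is the response to an input $v$ with values in $U_{\varepsilon'}$, where $\varepsilon'\le1$. On $[0,1]$, Definition 1 gives $\|w(x)-v\|\le C_0\|x-\chi(\bar y)\|_\infty$ for $x$ within distance one of $\chi(\bar y)$. Hence (3) holds there with $\varepsilon=\varepsilon'/(1+C_0)$. The same is true on $[0,\infty)$ if the Lipschitz property holds for all $s\ge t$, as it does for exponentially stable linear internal dynamics.

## III. Sampled-data MPC and its optimality

### A. The algorithm

Fix a nominal output and $R\ge1+\max_{0\le j\le r}\|\bar y^{(j)}\|_\infty$. Choose $g_{\min},g_{\max}>0$ such that $\|G(x)\|_\infty\le g_{\max}$ and $\|G(x)^{-1}\|_\infty\le1/g_{\min}$ whenever $\|x\|_\infty\le R$. Set
$$M=g_{\max}u_{\max},\qquad \mu=g_{\min}\varepsilon/M\in(0,1].$$

Let $t_k=k\tau$ and $s_k=t_k+\tau/2$. A *step input* takes a constant value $u_k\in U$ on each $[t_k,t_{k+1})$. For a time shift $\delta\in\tau\mathbb N$ and a horizon $T\ge\delta$, define
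$$p=\min\Big\{\frac12,\frac{T-\delta}{\tau}\Big\},\qquad \eta=\big(\tfrac12-p\big)_+^2 .$$
Along a response, write $e=y-\bar y$ and $h=\bar y^{(r)}-F(\chi(y))$, so that $e^{(r)}=Gu-h$.

For $r\ge2$, choose $\lambda>0$ and put
$$\omega=2^{-r-2}\lambda,\qquad \xi=e^{(r-2)},\qquad z=\big(\tfrac{\mathrm d}{\mathrm dt}+\omega\big)^{r-2}e,\qquad q=z-\xi,$$
$$a_k^p=\xi(t_k)+\frac\tau2\dot\xi(t_k)-\int_{t_k}^{t_k+p\tau}(s_k-t)h(t)\,\mathrm dt,\qquad a_k=a_k^{1/2},\qquad \alpha_k=a_k+q(t_k).$$
Here the superscript is an index. The number $a_k$ is $\xi(s_k)$ without the direct contribution of $u_k$, and $a_k^p$ is the part of it that is visible with look-ahead $p\tau$. For $k\ge1$ define
$$\sigma_k=\frac{a_k^p-a_{k-1}}{\tau}+\lambda\alpha_{k-1},\qquad \theta=\frac{M\mu}{16\lambda}. \tag{4}$$
For $r=1$, put instead $\sigma_k=e(t_k)$ and $\theta=\frac12\min\{\rho,\varepsilon\}$. In both cases, $\sigma_k$ uses no data beyond time $t_k+p\tau$.

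**Algorithm 1.**

**Given:** system (1), the set $U$, a nominal output $\bar y$, a continuous stage cost $\ell(t,y,u)$, and the parameters above. **Set** $\hat t=0$.

1. Measure $\chi(y)$ up to time $\hat t$.
2. Among the step inputs on $[\hat t,\hat t+T)$ whose predicted response exists up to $\hat t+T$, solve
$$
\begin{aligned}
&\text{minimize}&&\int_{\hat t}^{\hat t+T}\ell(t,y(t),u(t))\,\mathrm dt\\
&\text{subject to}&&\|\sigma_k\|\le\theta\quad\text{whenever }\hat t<t_k\le\hat t+T-p\tau .
\end{aligned}\tag{5}
$$
3. Apply a minimizer on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$, and repeat.

**Remark 3.** The same constraint is used at every stage. There is no terminal cost, no separate terminal set, and no constraint over a continuum of times. For a linear system and a convex stage cost, (5) is a finite-dimensional convex problem.

**Theorem 1.** *Let (1) belong to $\mathcal N^{m,r}$, and let $\bar y$ be a nominal output with margins $(\rho,\varepsilon)$. There is $K\ge1$, depending only on the system, $U$, $R$, $g_{\min}$ and $g_{\max}$, with the following property. If $r\ge2$, assume*
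$$\lambda\ge\max\Big\{K,\;2^r\Big(\frac{M\mu}{\rho}\Big)^{1/r}\Big\},\qquad \tau\le\min\Big\{\frac\varepsilon K,\;\frac{\mu}{16\lambda(\sqrt\mu+\eta)}\Big\}. \tag{6}$$
*If $r=1$, assume $\tau\le\min\{\varepsilon/K,\rho/(4M)\}$. Then, for any choice of minimizers:*

*(i) the OCP (5) has a solution at every $\hat t\in\delta\mathbb N_0$;*

*(ii) the closed-loop response is global and $\|y(t)-\bar y(t)\|\le\rho$ for all $t\ge0$. In particular, (2) holds.*

For small $\rho$ and the least permitted $\lambda$, the second bound on $\tau$ in (6) becomes
$$\tau\le2^{-r-4}\Big(\frac\rho M\Big)^{1/r}\frac{\mu^{1-1/r}}{\sqrt\mu+\eta}. \tag{7}$$
Extending the horizon from $T=\delta$ to $T=\delta+\tau/2$ enlarges this bound by the factor $1+1/(4\sqrt\mu)$.

### B. The best possible accuracy

Fix a system and $U$. Choose $t_f\in(0,\frac12]$ such that the response $y_v$ to every measurable $U$-valued input $v$ exists on $[0,2t_f]$ and satisfies $\|\chi(y_v)-x^0\|\le1$ there. This is possible by Definition 1. As references we take all $y_v|_{[0,2t_f]}$ for which $v$ has values in $U_\varepsilon$. Each of them can be tracked exactly without sampling.

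A *controller with look-ahead* $p\in[0,\infty]$ is any map from references to step inputs such that $u_k$ depends only on the reference up to time $t_{k+1}+p\tau$. The system is known and deterministic, so this includes deterministic feedback laws. It also includes every deterministic MPC scheme with $\delta=\tau$ and $T=(1+p)\tau$ that does not use the reference beyond its horizon. Define
$$E(\tau,\varepsilon,p)=\inf_{\text{controllers}}\ \sup_{v}\ \max_{[0,t_f]}\|y_u-y_v\| .$$
Below, $\asymp$ means that the ratio of the two sides lies between positive constants depending only on the system, $U$ and $t_f$.

**Theorem 2.** *For every system in $\mathcal N^{m,r}$, there are $c,\varepsilon_0>0$, depending also on $U$ and $t_f$, such that for $0<\varepsilon\le\varepsilon_0$, $0<\tau\le c\varepsilon^2$ and $p\in[0,\infty]$,*
$$E(\tau,\varepsilon,p)\asymp\begin{cases}\tau,&r=1,\\[2pt] \tau^r\varepsilon^{1-r}\big(\sqrt\varepsilon+(\tfrac12-p)_+^2\big)^r,&r\ge2.\end{cases}$$
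*The upper bound is attained by Algorithm 1 and already holds for $\tau\le c\varepsilon$.*

The scheme in [6] admits non-uniform partitions, so it is natural to ask whether adapting them to the reference helps. Define
$$E_{\rm free}(\tau,\varepsilon)=\sup_v\ \inf_u\ \max_{[0,t_f]}\|y_u-y_v\|.$$
Here $v$ is as before, and $u$ is any $U$-valued piecewise constant function with at most $1+t_f/\tau$ pieces on $[0,t_f]$.

**Theorem 3.** *Let $r\ge2$. After decreasing $c$ and $\varepsilon_0$, the following hold in the range of Theorem 2.*

*(i) If $U$ is a polytope, then $E_{\rm free}(\tau,\varepsilon)\asymp\tau^r$.*

*(ii) If $U=\mathcal B_{u_{\max}}$ and $m\ge2$, then $E_{\rm free}(\tau,\varepsilon)\asymp\tau^r\varepsilon^{1-r/2}$.*

We outline the mechanism before turning to examples. An average of the input (3) with nonnegative weights stays in $U_\varepsilon$, so it uses none of the reserve. Hat-shaped weights reproduce both the integral and the first moment of that input, but they extend half a step beyond the hold interval. Cutting them off leaves a drift of order $\eta\tau$ in $\xi$, which the reserve must correct. The lower bound shows that no controller avoids this. A saturated reference input with short pulses just beyond the visible interval forces the controller either to accept the drift or to build up a velocity error that it cannot quickly remove.

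## IV. Examples

The threshold is most visible without any reserve. Let $\ddot y=u$, $|u|\le1$ and $|\ddot y_{\rm ref}|\le1$, with matching initial values. Put $\bar y=y_{\rm ref}$ and $p=\frac12$, and apply
$$u_k=\frac1\tau\int\varphi_k\,\ddot y_{\rm ref}\,\mathrm dt\in[-1,1],$$
with the weights $\varphi_k$ of Lemma 2. Identity (11) then has no remainder and gives $a_k=a_0$ for all $k$. Since $|a_0|\le\tau^2/8$, $e(s_k)=a_k+\tau^2u_k/8$ and $|\ddot e|\le2$, we obtain $|e(t)|\le\tau^2/2$ for all $t\ge0$.

For $p<\frac12$, Lemma 4 applies after rescaling time, with arbitrarily small $\gamma$. Hence every controller has infinite worst-case error on $[0,\infty)$. For MPC with $\delta=\tau$, a finite error bound is therefore achievable exactly when $T\ge\frac32\tau$.

As a second example, take the torsional oscillator of [6] with the angle of the driven flywheel as output. Then $r=2$, the gain is constant, and the internal dynamics are linear and exponentially stable. Remark 2 applies on $[0,\infty)$. For $T\ge\delta+\tau/2$, condition (7) reads $\tau\le\frac1{64}\sqrt{\rho/M}$. In tight funnels, the reserve then enters the sampling bound only through $\tau\le\varepsilon/K$.

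## V. Conclusion

We gave a recursively feasible sampled-data MPC scheme for an input set fixed in advance and any relative degree. For fast sampling, its worst-case accuracy has the optimal order in the sampling period, the input reserve and the look-ahead.

The scheme needs an exact model and a nominal output, and we have not optimized the constants. The lower bounds concern references with merely bounded $r$-th derivative and the range $\tau\le c\varepsilon^2$. A particular smooth reference may permit slower sampling. Sharp bounds for coarser sampling and under model errors remain to be found.

## Appendix

### A. Proof of Theorem 1

We say that $x=\chi(y)$ is *in the tube* on $[0,t]$ if it exists there and $\|\chi(e)\|\le\varepsilon$. Freezing $\chi(e)$ after $t$ gives a function to which (3) applies. By causality, on $[0,t]$,
$$h=Gw(x),\qquad w(x)\in U_\varepsilon,\qquad \|h\|\le M,\qquad \|e^{(r)}\|\le2M .$$
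Constants in $O(\cdot)$ depend only on the data on which $K$ may depend. For large $K$, the following two facts hold.

**(F1)** If $x$ is in the tube on $[0,t]$ and $\|\chi(e)(t)\|\le\varepsilon/2$, then it is in the tube on $[0,t+2\tau]$. Indeed, $\chi(e)$ has speed at most $1+2M$ in the tube, and $\tau\le\varepsilon/K$.

**(F2)** In the tube, $G(t)-G(s)=O(|t-s|)$. If two responses agree on $[0,t_k]$ and are in the tube on $[0,t]$ with $t\le t_{k+2}$, then their functions $h$ and $w$ differ by $O(\tau)$ there. Both claims follow from Definition 1, because responses in the tube are $(R+2M)$-Lipschitz.

We also take $K$ so large that each of the finitely many remainder bounds $O(\tau^2)$ below is at most $\tau g_{\min}\varepsilon/16$.

Until Step 3 of the proof, let $r\ge2$ and $K\ge2^{r+2}$, so that $\omega\ge1$. Put
$$\kappa=\lambda\tau,\qquad A=\frac{g_{\min}\varepsilon}{2\lambda^2},\qquad D_k=a_k^p-a_k,\qquad b_k=\frac{a_k^p-a_{k-1}}\tau .$$
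With $a_{-1}=a_0$ and $\alpha_{-1}=\alpha_0$, the formula $\sigma_k=b_k+\lambda\alpha_{k-1}$ extends (4) to $k=0$. We have $\theta=\lambda A/8$ and $\kappa\theta=\tau g_{\min}\varepsilon/16$. If $x$ is in the tube on $[0,s_k]$, then (6) and Taylor's formula give
$$\kappa\le\frac1{16},\qquad M\tau^2\le\frac A{128},\qquad \|D_k\|\le\frac{M\eta\tau^2}2\le\frac{\kappa A}{16}, \tag{8}$$
$$\xi(s_k)-a_k=\int_{t_k}^{s_k}(s_k-t)G(t)u_k\,\mathrm dt,\qquad \|\xi(s_k)-a_k\|\le\frac{M\tau^2}8. \tag{9}$$

Let $S=\omega(\frac{\mathrm d}{\mathrm dt}+\omega)^{-1}$ with zero initial value. In the supremum norm, $\|S\|\le1$ and $\|1-S\|\le2$. Since $\chi(e)(0)=0$,
$$e^{(j)}=\omega^{j+2-r}(1-S)^jS^{r-2-j}z,\qquad \dot q=\omega\sum_{i=1}^{r-2}(1-S)^iz .$$
Consequently, $\|z\|\le A$ on $[0,t]$ implies, on the same interval,
$$\|e^{(j)}\|\le2^j\omega^{j+2-r}A\quad(0\le j\le r-2),\qquad \|\dot q\|\le\lambda A/8. \tag{10}$$

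The first lemma shows that the sampled constraints control the whole trajectory.

**Lemma 1.** *Let $N\ge0$, and suppose that the response to a step input satisfies $\|\sigma_k\|\le2\theta$ for $1\le k\le N$. Then it is in the tube on $[0,t_{N+2}]$, and*
$$\|z\|\le A\ \text{ on }[0,s_N],\qquad \|\alpha_N\|\le A/2,\qquad \|\alpha_N-\alpha_{N-1}\|\le\kappa A .$$
*Moreover, $\|\sigma_0\|\le\theta$ for every step input.*

*Proof.* For $N=0$, (F1) gives the tube on $[0,t_2]$. On $[0,s_0]$ we have $\|\dot z\|\le M\tau+\lambda A/8$ as long as $\|z\|\le A$. By (8), $\|z\|$ cannot reach $A$ there. Further, $\|\alpha_0\|=\|a_0\|\le M\tau^2/8$, and
$$\|\sigma_0\|\le\|D_0\|/\tau+\lambda\|\alpha_0\|\le\theta.$$

Let $N\ge1$ and assume the claim for $N-1$. The response is then in the tube on $[0,t_{N+1}]$. From
$$a_N-a_{N-1}=\tau\sigma_N-\kappa\alpha_{N-1}-D_N$$
we get $\|a_N-a_{N-1}\|\le\frac78\kappa A$. By (9), the mean of $\dot\xi$ over $[s_{N-1},s_N]$ has norm at most $\frac78\lambda A+M\tau/4$. Since $\|\ddot\xi\|\le2M$, it follows that $\|\dot\xi\|\le\frac78\lambda A+2M\tau$ on this interval.

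By (9) and (10), $\|z(s_{N-1})\|\le A/2+M\tau^2/8+\kappa A/16$. As long as $\|z\|\le A$, we therefore have on $[s_{N-1},s_N]$
$$\|z\|\le A/2+2\kappa A+3M\tau^2<A .$$
By continuity, $\|z\|\le A$ on $[0,s_N]$. Now (10) gives $\|q(t_N)-q(t_{N-1})\|\le\kappa A/8$. Hence $\|\alpha_N-\alpha_{N-1}\|\le\kappa A$ and
$$\|\alpha_N\|\le(1-\kappa)\frac A2+\kappa A\Big(\frac14+\frac1{16}+\frac18\Big)\le\frac A2 .$$
Finally, for large $K$,
$$\|\chi(e)(s_N)\|\le\lambda A+2M\tau\le(g_{\min}/2+2M)\varepsilon/K\le\varepsilon/2 .$$
Fact (F1) extends the tube to $t_{N+2}$. $\square$

**Lemma 2.** *There are weights $\varphi_k\ge0$, supported in $[0,t_{k+1}+p\tau]$ and with $\int\varphi_k=\tau$, such that for $k\ge0$ and every response to a step input that is in the tube on $[0,t_{k+2}]$,*
$$b_{k+1}-b_k=G(t_k)\Big(\tau u_k-\int\varphi_k\,w(x)\,\mathrm dt\Big)+O(\tau^2). \tag{11}$$
*The remainder vanishes if $G$ is constant.*

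*Proof.* For $k\ge1$, let $\hat\varphi_k$ be the hat function with support $[s_{k-1},s_{k+1}]$ and value one at $s_k$. Let $\hat\varphi_0$ equal one on $[0,s_0]$, decrease linearly to zero at $s_1$, and vanish afterwards. Put $\beta_k(t)=(s_k-t)/\tau$ on $(t_k+p\tau,s_k)$ and zero elsewhere, so that $D_k=\tau\int\beta_kh$. Define
$$\varphi_k=\hat\varphi_k+\beta_k-\beta_{k+1}.$$
The function $\beta_{k+1}$ is exactly the part of $\hat\varphi_k$ beyond $t_{k+1}+p\tau$. Thus $\varphi_k$ has the stated properties.

With the conventions $\xi(s_{-1}):=\xi(s_0)$ and $u_{-1}:=u_0$, and using $\dot\xi(0)=0$ when $k=0$,
$$\xi(s_{k+1})-2\xi(s_k)+\xi(s_{k-1})=\tau\int\hat\varphi_k(Gu-h)\,\mathrm dt .$$
Insert this and (9) into
$$\tau(b_{k+1}-b_k)=a_{k+1}-2a_k+a_{k-1}+D_{k+1}-D_k .$$
The terms containing $h$ sum to $-\tau\int\varphi_kGw(x)$. By (F2), replacing $G$ with $G(t_k)$ in all terms costs $O(\tau^3)$. The terms containing $u$ then sum to
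$$\frac{\tau^2}8G(t_k)\big[(u_{k-1}+6u_k+u_{k+1})-(u_{k-1}-2u_k+u_{k+1})\big]=\tau^2G(t_k)u_k .$$
Division by $\tau$ gives (11). $\square$

Call a step input *$N$-admissible* if $\|\sigma_k\|\le2\theta$ for $0\le k<N$ and $\|\sigma_N\|\le\theta$.

**Lemma 3.** *Let $\tilde u$ be $N$-admissible.*

*(i) Every step input $u$ that agrees with $\tilde u$ on $[0,t_N)$ satisfies $\|\sigma_k\|\le2\theta$ for $k\le N$.*

*(ii) There is $u^*\in U$ such that every such $u$ with $u_N=u^*$ satisfies $\|\sigma_{N+1}\|\le\theta$.*

*Proof.* A tilde marks quantities belonging to $\tilde u$. For $k<N$ we have $\sigma_k=\tilde\sigma_k$ by causality. By Lemma 1, both responses are in the tube on $[0,t_{N+1}]$. By (F2), their values of $a_N^p$, $a_N$ and $\alpha_N$ differ by $O(\tau^3)$. As $\lambda\tau\le1$, this gives $\sigma_N-\tilde\sigma_N=O(\tau^2)$. The remainder is at most $\kappa\theta$, which proves (i).

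Lemma 1 now puts both responses in the tube on $[0,t_{N+2}]$. Set
$$u^*=\frac1\tau\int\varphi_N\,w(\tilde x)\,\mathrm dt-\lambda G(t_N)^{-1}\Big(\tilde\sigma_N+\frac{\tilde\alpha_N-\tilde\alpha_{N-1}}\tau\Big).$$
The first term lies in $U_\varepsilon$ by convexity. By Lemma 1, the second has norm at most $\frac98\lambda^2A/g_{\min}<\varepsilon$. Hence $u^*\in U$.

We have $\sigma_{N+1}-\sigma_N=b_{N+1}-b_N+\lambda(\alpha_N-\alpha_{N-1})$. For $u_N=u^*$, Lemma 2 and (F2) therefore yield
$$\sigma_{N+1}=(1-\kappa)\tilde\sigma_N+O(\tau^2),$$
whatever the later input values are. The remainder is at most $\kappa\theta$, which proves (ii). $\square$

*Proof of Theorem 1.*

*Step 1: feasibility.* Every step input is $0$-admissible. Suppose that the input applied before $\hat t=t_N$ is the restriction of an $N$-admissible input. Let $N'$ be the last index constrained in (5). Then $N'\ge N+\delta/\tau$ and $t_{N'+2}>\hat t+T$. Repeated use of Lemma 3 produces a feasible input for (5).

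Conversely, append any feasible input to the past input and continue it arbitrarily. By Lemma 3(i), the result is $k$-admissible for all $N<k\le N'$. This gives the induction hypothesis at $\hat t+\delta$. By Lemma 1, the predicted response is in the tube on the entire horizon.

*Step 2: minimizers and accuracy.* The feasible inputs form a subset of a finite power of $U$, and their responses are uniformly bounded. By the Lipschitz property and Grönwall's inequality, these responses depend Lipschitz continuously on the input. A limit of feasible inputs thus has the limit response and is feasible. The feasible set is compact and the cost is continuous on it, so (5) has a solution.

By Lemma 3(i), the closed loop satisfies $\|\sigma_k\|\le2\theta$ for all $k$. Lemma 1, (10) and (6) show that it is global and that
$$\|e\|_\infty\le\omega^{2-r}A=2^{r^2-5}M\mu\lambda^{-r}\le\rho .$$

*Step 3: the case $r=1$.* Suppose that $x$ is in the tube on $[0,t_k]$ and $\|e(t_k)\|\le\theta$. By (F1), every continuation stays in the tube up to $t_{k+2}$. On $[t_k,t_{k+1}]$ it satisfies $\|e\|\le\theta+2M\tau\le\rho$.

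Let $\bar w\in U_\varepsilon$ be the mean of $w$ over $[t_k,t_{k+1}]$ along one such continuation. For $u_k=\bar w+v$ with $\|v\|\le\varepsilon$, (F2) gives
$$e(t_{k+1})=e(t_k)+\tau G(t_k)v+O(\tau^2).$$
For large $K$ we have $\tau g_{\min}\varepsilon\le M\tau\le\theta$. We can therefore choose $v$ such that the sum of the first two terms has norm at most $\theta-\tau g_{\min}\varepsilon$. Then $\|e(t_{k+1})\|\le\theta$. Feasibility and the error bound follow by induction, and minimizers exist as in Step 2. $\square$

All these arguments are causal. If Definition 2 holds only on $[0,t^*]$, the conclusions hold for all steps with $\hat t+T+2\tau\le t^*$.

### B. Proof of Theorem 2

We first treat a perturbed scalar integrator chain with sampling period one.

**Lemma 4.** *Let $0<\gamma\le\frac18$, $p\in[0,\infty]$ and $\eta=(\frac12-p)_+^2$. Suppose that to each measurable $d:[0,\infty)\to\{-1,1\}$ there are assigned $Y\in W^{r,\infty}([0,1/\gamma],\mathbb R)$ and a function $\nu$ with values in $[-1,1]$, constant on each $[k,k+1)$, such that*
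$$|Y^{(r)}-\nu+d|\le\gamma .$$
*Suppose also that $Y|_{[0,k]}$ depends only on $d|_{[0,k+p]}$ for each integer $k$. Then there is $c_r>0$, depending only on $r$, such that for some $d$,*
$$\|Y\|_\infty\ge c_r\quad\text{if }r=1,\qquad \|Y\|_\infty\ge c_r\gamma^{1-r}(\sqrt\gamma+\eta)^r\quad\text{if }r\ge2 .$$

*Proof. Step 1: one switch.* Let $\frac12\le H\le(8\gamma)^{-1/2}$, and choose a midpoint $t^*\in\mathbb N_0+\frac12$ in $[H,H+1]$. Let $d=-1$ before $t^*$ and $d=1$ afterwards. Put
$$\Phi(s)=s(1-s^2)_+^r,\qquad \varphi(t)=\Phi\big((t^*-t)/H\big).$$
The support of $\varphi$ lies in $[0,2H+1]\subset[0,1/\gamma]$.

We have $\varphi(\nu-d)=\varphi\nu+|\varphi|\ge0$. On the sampling interval centred at $t^*$, the integral of $\varphi\nu$ vanishes by symmetry. The integral of $|\varphi|$ over that interval is
$$\frac H{r+1}\Big(1-\big(1-\tfrac1{4H^2}\big)^{r+1}\Big)\ge\frac1{4(r+1)H}.$$
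Also $\|\varphi\|_{L^1}=H/(r+1)$. Integration by parts gives
$$H^{1-r}\|\Phi^{(r)}\|_{L^1}\|Y\|_\infty\ge\int\varphi Y^{(r)}\ge\frac1{r+1}\Big(\frac1{4H}-\gamma H\Big)\ge\frac1{8(r+1)H}.$$
For $r=1$, take $H=\frac12$. For $r\ge2$, take $H=(8\gamma)^{-1/2}$ to obtain a lower bound of order $\gamma^{1-r/2}$. This proves the claim if $\eta^2<400r\gamma$.

*Step 2: unseen pulses.* Let $r\ge2$ and $\eta^2\ge400r\gamma$, so that $p<\frac12$. Set
$$J=\Big\lfloor\frac{\eta}{4(r-1)\gamma}\Big\rfloor,\qquad N=(r-1)J .$$
Then $J\ge\eta/(8r\gamma)$, $J\eta\ge50$, $\gamma N\le\eta/4$ and $2N\le1/\gamma$. With $V=Y^{(r-1)}$, the forward difference of order $r-1$ and step $J$ satisfies
$$\Delta_J^{r-1}Y(t)=\int_{[0,J]^{r-1}}V(t+\varsigma_1+\dots+\varsigma_{r-1})\,\mathrm d\varsigma,\qquad |\Delta_J^{r-1}Y(t)|\le2^{r-1}\|Y\|_\infty. \tag{12}$$
Let $d^0(t)=1$ if the fractional part of $t$ lies in $(p,\frac12)$, and $d^0(t)=-1$ otherwise. Consider the function $V$ belonging to $d^0$.

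Suppose first that $V(k)\ge\eta/2$ for some integer $0\le k\le N$. Replace $d^0$ by $-1$ after time $k$. This changes nothing on $[0,k+p]$, so $V(k)$ is unchanged. For the new signal, $\dot V\ge-\gamma$ after $k$, and thus $V\ge\eta/4$ on $[k,k+N]$. By (12), $\Delta_J^{r-1}Y(k)\ge\eta J^{r-1}/4$.

Otherwise, $V(k)<\eta/2$ for $k=0,\dots,N$. For $k<N$,
$$\int_k^{k+1}V=\frac{V(k)+V(k+1)}2+\int_0^1\big(\tfrac12-s\big)\dot V(k+s)\,\mathrm ds\le\frac\eta2-\eta+\frac\gamma4\le-\frac\eta4 .$$
Here the constant $\nu$ contributes nothing, and $\int_0^1(\frac12-s)d^0(s)\,\mathrm ds=\eta$. Moreover, $V\le3$ on $[0,N]$. Any interval of length $J$ in $[0,N]$ consists of $J-1$ sampling intervals and a remainder of total length one. The integral of $V$ over it is therefore at most $3-(J-1)\eta/4\le-J\eta/8$. By (12), $\Delta_J^{r-1}Y(0)\le-\eta J^{r-1}/8$.

In either case, some $d$ gives $\|Y\|_\infty\ge2^{-r-2}\eta J^{r-1}$. This is at least a constant times $\eta^r\gamma^{1-r}$, as required. $\square$

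From now on, $e=y_u-y_v$ and $G=G(\chi(y_u))$. Constants $c,C>0$ depend only on the system, $U$ and $t_f$, and may change from line to line. All responses are uniformly bounded in $W^{r,\infty}$ on $[0,2t_f]$. Subtracting the two system equations and using Definition 1 gives, for $0\le t'\le t\le t_f$,
$$\big\|G(t')^{-1}e^{(r)}(t)-\big(u(t)-v(t)\big)\big\|\le C\Big(t-t'+\max_{[0,t]}\|\chi(e)\|\Big). \tag{13}$$

*Proof of Theorem 2. Step 1: upper bound.* It suffices to consider $p\le\frac12$. Take $\bar y=y_v$. By Remark 2, (3) holds on $[0,2t_f]$ with reserve $\varepsilon/(1+C_0)$. All constants can be chosen independently of $v$, and $\mu\asymp\varepsilon$.

Run Algorithm 1 with $\delta=\tau$, $T=(1+p)\tau$, $\ell=0$ and a fixed rule for selecting minimizers. This is a controller with look-ahead $p$. For $r\ge2$, choose
$$\lambda=\frac{\mu}{16\tau(\sqrt\mu+\eta)},\qquad \psi=\rho=2^{r^2}M\mu\lambda^{-r}.$$
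Then (6) holds for $\tau\le c\varepsilon$. For $r=1$, choose $\psi=\rho=4M\tau$. The finite-interval version of Theorem 1 gives $E\le\rho$, which is the asserted bound.

*Step 2: lower bound.* Let $\pi(v)=(v_1-c_U)/l_U$ be the affine function of the first coordinate that maps $U$ onto $[-1,1]$, with $l_U>0$. The set $U$ contains a ball $v^c+\mathcal B_\varrho$. For $\varepsilon\le\varrho$ and $v\in U$, we have $(1-\varepsilon/\varrho)v+(\varepsilon/\varrho)v^c\in U_\varepsilon$. Hence there are $v^\pm\in U_\varepsilon$ with $|\pi(v^\pm)\mp1|\le C\varepsilon$.

Fix a controller. Given $d$, let $v(t)=v^\pm$ where $d(t/\tau)=\pm1$, and put
$$Y(t)=\frac{[G(0)^{-1}e(\tau t)]_1}{l_U\,\tau^r},\qquad \nu(t)=\pi(u(\tau t)).$$
On $[0,\varepsilon]$ we have $\|\chi(e)\|\le C\varepsilon$, because $\chi(e)$ is Lipschitz and starts at zero. Thus (13) gives $|Y^{(r)}-\nu+d|\le\gamma:=C_1\varepsilon$ on $[0,\varepsilon/\tau]$, with some $C_1\ge1$. This interval contains $[0,1/\gamma]$ when $\tau\le\varepsilon^2$.

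The restriction on the look-ahead and the causality of (1) give the remaining hypothesis of Lemma 4. For small $\varepsilon_0$, that lemma yields the lower bound. $\square$

### C. Proof of Theorem 3

We need a uniform version of the classical bang-bang principle, cf. [17].

**Lemma 5.** *Let $P\subset\mathbb R^m$ be a polytope with at most $n$ vertices. For each measurable $v:[0,1]\to P$, there is a piecewise constant $\tilde v:[0,1]\to P$ with $\int_0^1t^j(\tilde v-v)\,\mathrm dt=0$ for $0\le j<r$. Its number of pieces is bounded in terms of $r$, $m$ and $n$.*

*Proof.* The moment vectors of all such $v$ form a compact convex subset of $\mathbb R^{rm}$. By Carathéodory's theorem, each is a convex combination of at most $rm+1$ extreme points. It therefore suffices to treat an extreme point.

By successive choice of supporting hyperplanes, an extreme point is the unique lexicographic maximizer of at most $rm$ linear functionals. These have the form $\int\langle Q_i(t),v(t)\rangle\,\mathrm dt$, with vector polynomials $Q_i$ of degree less than $r$. At each $t$, choose a vertex that lexicographically maximizes $(\langle Q_i(t),\cdot\rangle)_i$, breaking ties in a fixed order. This input maximizes the integrals lexicographically, so it realizes the extreme point. It can switch only at zeros of the nonzero polynomials $\langle Q_i,v'-v''\rangle$, where $v'$ and $v''$ are vertices. There are at most $r^2mn^2$ such zeros. $\square$

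*Proof of Theorem 3. Step 1: upper bounds.* For the ball, use Theorem 2 with $p=\frac12$.

Let $U$ be a polytope. Then $U_\varepsilon$ is obtained by shifting its facets, so the number of its vertices is bounded independently of $\varepsilon$. Divide $[0,t_f]$ into blocks of equal length $H$, and put
$$Z_i=\big(H^{j-r}e^{(j)}(iH)\big)_{0\le j<r}.$$
On block $i$, apply $u=\tilde v+\hat v$. The $U_\varepsilon$-valued function $\tilde v$ matches the first $r$ moments of $v$ on the block, as in Lemma 5. The correction $\hat v$ is constant on $r$ equal subintervals and steers the chain $e^{(r)}=G(iH)\hat v$ from $\chi(e)(iH)$ to zero. Controllability of the sampled integrator chain and scaling give $\|\hat v\|_\infty\le C\|Z_i\|$.

Suppose that $\|Z_0\|,\dots,\|Z_i\|\le1$ and that $u$ is $U$-valued up to $(i+1)H$. Taylor's formula gives $\|e^{(j)}\|\le CH^{r-j}$ up to that time. By the choice of $\tilde v$ and $\hat v$, only the remainder in (13) contributes to $Z_{i+1}$. Hence $\|Z_{i+1}\|\le CH$, with $C$ independent of $i$. For $H\le c\varepsilon$, this gives $\|Z_{i+1}\|\le1$ and a next correction of norm at most $\varepsilon$.

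Since $Z_0=0$, induction shows that $u$ is $U$-valued and $\|e\|\le CH^r$ throughout. Each block needs at most a fixed number $N_0$ of pieces. Taking $\lfloor t_f/(N_0\tau)\rfloor$ blocks gives $H\le2N_0\tau$ and proves the upper bound in (i).

*Step 2: localization.* Both claimed lower bounds have order at most $\varepsilon^r$. We may therefore assume $\|e\|\le\varepsilon^r$ on $[0,t_f]$. On intervals of length $\varepsilon$, the standard interpolation inequality
$$\|e^{(j)}\|_\infty\le C\big(\varepsilon^{-j}\|e\|_\infty+\varepsilon^{r-j}\|e^{(r)}\|_\infty\big)$$
gives $\|\chi(e)\|\le C\varepsilon$. Hence the right side of (13) is at most $C\varepsilon$ whenever $t-t'\le\varepsilon$.

*Step 3: lower bound in (i).* Let $v$ alternate between $v^+$ and $v^-$ on intervals of length $\tau/8$. Any permitted $u$ has a piece of length at least $\tau/2$, which contains two consecutive such intervals. On one of them, starting at $t'$ say, the first coordinate of $u-v$ is a constant of modulus at least $l_U/2$. By Step 2, $[G(t')^{-1}e^{(r)}]_1$ has constant sign and modulus at least $l_U/4$ there. An $r$-th difference with step $\tau/(8r)$ gives $\max\|e\|\ge c\tau^r$.

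*Step 4: lower bound in (ii).* Let $H=c_1\tau/\sqrt\varepsilon$, with $c_1\in(0,1]$ fixed below. For $\varepsilon_0\le c_1^2$ we have $\tau\le H\le\varepsilon$. Put
$$n(t)=\big(\cos(t/H),\sin(t/H),0,\dots,0\big),\qquad v=(u_{\max}-\varepsilon)\,n .$$
There are at least $t_f/(2H)$ disjoint windows of length $H$ in $[0,t_f]$. On one of them, $[t',t'+H]$, the input $u$ has at most $3H/\tau$ pieces. Since $\|u\|\le u_{\max}$,
$$\langle n,v-u\rangle\ge\frac{\|u_{\max}n-u\|^2}{2u_{\max}}-\varepsilon .$$
On an interval of length $l\le H$ on which $u$ is constant,
$$\int\|u_{\max}n-u\|^2\,\mathrm dt\ge\frac{u_{\max}^2}{2l}\iint\|n(t)-n(s)\|^2\,\mathrm ds\,\mathrm dt\ge c\,\frac{l^3}{H^2}.$$
By convexity, the pieces within the middle half of the window satisfy
$$\sum l^3\ge\frac{(H/2)^3}{(3H/\tau)^2}=\frac{H\tau^2}{72}.$$

Let $\varphi=(1-s^2)^r$, where $s\in[-1,1]$ is the affine coordinate on the window. Together with Step 2, these estimates give
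$$-\int\varphi\,\big\langle n,G(t')^{-1}e^{(r)}\big\rangle\,\mathrm dt\ge c\,\frac{\tau^2}H-C\varepsilon H=\Big(\frac c{c_1^2}-C\Big)\varepsilon H ,$$
with $c$ and $C$ independent of $c_1$. Fix $c_1$ so small that the last factor in parentheses is at least one. After $r$ integrations by parts, the left side is at most $CH^{1-r}\max\|e\|$. Thus $\max\|e\|\ge c\varepsilon H^r$, which has order $\tau^r\varepsilon^{1-r/2}$. $\square$
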